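# Rational certificates for symmetric $H^+$-tensors and $M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Zuluaga showed that a symmetric tensor is an $H^+$-tensor exactly when a system of power cone constraints is feasible. We ask whether a rational $H^+$-tensor can always be certified with rational numbers. We prove that the power cone system always has a rational solution, even on the boundary of the cone of $H^+$-tensors. Semidefinite optimization cannot match this. In order $m$ and dimension $n$, the cone has a semidefinite representation over $\mathbb Q$ in which every rational tensor has a rational certificate if and only if $n\le2$, or $m=2$, or $n=3$ and $m$ is a power of two. For even $m$, these are also exactly the cases in which every rational $H^+$-tensor defines a sum of squares over $\mathbb Q$. Finally, for fixed $m\ge3$ and entries of $L\ge n^3$ bits, the shortest power cone certificate has $L\cdot2^{\Theta(n)}$ bits in the worst case.

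## 1 Introduction

Let $\mathbb S_{m,n}$ be the space of real symmetric tensors $\mathcal A=(a_{i_1\dots i_m})$ of order $m\ge2$ and dimension $n$, and let $[n]=\{1,\dots,n\}$. Such a tensor determines a form and a polynomial map,
$$f_{\mathcal A}(x)=\sum_{i_1,\dots,i_m}a_{i_1\dots i_m}x_{i_1}\cdots x_{i_m},\qquad \mathcal Ax^{m-1}=\tfrac1m\nabla f_{\mathcal A}(x).$$
A nonzero $x\in\mathbb C^n$ is an *eigenvector* with *eigenvalue* $\lambda$ if $(\mathcal Ax^{m-1})_j=\lambda x_j^{m-1}$ for all $j$.

A *$Z$-tensor* is a tensor $s\mathcal I-\mathcal D$, where $\mathcal I$ is the unit diagonal tensor and $\mathcal D$ is entrywise nonnegative. It is an *$M$-tensor* if no eigenvalue of $\mathcal D$ exceeds $s$ in modulus. A tensor with nonnegative diagonal is an *$H^+$-tensor* if replacing each off-diagonal entry $a$ by $-|a|$ produces an $M$-tensor. We write $GDD^+_{m,n}$ for the cone of symmetric $H^+$-tensors.

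Shi and Zuluaga (2020) described this cone by linear and power cone constraints. A solution of their system certifies that $\mathcal A$ is an $H^+$-tensor and, for even $m$, that $f_{\mathcal A}$ is nonnegative. Other certificates are available. Power cones with rational exponents have second-order cone representations (Ben-Tal and Nemirovski, 2001), and for even $m$ the form $f_{\mathcal A}$ is a sum of squares (Chen et al., 2016). Over the reals, then, one can do without the power cone.

For exact verification one wants a rational certificate, and rational data do not guarantee one. For instance, the second-order cone constraints $x^2\le2$ and $\|(1,1)\|\le x$ force $x=\sqrt2$. We therefore ask which of these certificates can be chosen rational, and how long they must be. Three lines of earlier work bear on this question.

- **Rounding.** Numerical certificates can be made rational under strict feasibility assumptions. See Peyrl and Parrilo (2008) for sums of squares, and Magron and Wang (2023) for certificates based on the arithmetic-geometric mean (AM-GM) inequality. These guarantees do not cover the boundary.
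- **Irrational sums of squares.** Answering a question of Sturmfels, Scheiderer (2016) found rational forms that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. Laplagne (2020) gave further examples. These results concern one semidefinite representation, the one by Gram matrices.
- **Long solutions.** Semidefinite programs and constrained sum of squares proofs may require numbers of doubly exponential magnitude (O'Donnell, 2017; Pataki and Touzov, 2024). So may the Perron vector of a nonsymmetric nonnegative tensor (Friedland and Gaubert, 2023, Sec. 8.3).

We prove that every rational symmetric $H^+$-tensor has a rational power cone certificate (Theorem 5). We then determine all pairs $(m,n)$ for which some semidefinite representation, of any size, has the same property (Theorem 6). The obstruction applies to every set between the $M$-tensors and the copositive tensors. In particular, for $n\ge4$ and even $m\ge4$, the answer to Sturmfels' question remains negative for *every* semidefinite representation over $\mathbb Q$ of the cone of sums of squares (Corollary 1). Finally, we find the worst-case length of a power cone certificate, up to the constant in the exponent (Theorem 7). In our examples the length comes from the denominators, while the magnitudes stay bounded.

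Section 2 fixes notation and states the results we quote. Sections 3 and 4 treat power cone and semidefinite certificates, respectively. Section 5 studies length, and Section 6 contains closing remarks.

## 2 Preliminaries

Let $e_j$ be the $j$th unit vector. Let $\mathscr D$ be the set of $\alpha\in\mathbb Z^n_{\ge0}$ with coordinate sum $|\alpha|=m$ and at least two nonzero coordinates. For $\mathcal A\in\mathbb S_{m,n}$ write
$$f_{\mathcal A}(x)=\sum_{j}a_jx_j^m-m\sum_{\alpha\in\mathscr D}w_\alpha x^\alpha .$$
Then $\mathcal A$ is rational if and only if all $a_j$ and $w_\alpha$ are rational. It is a $Z$-tensor if and only if all $w_\alpha\ge0$. It is *copositive* if $f_{\mathcal A}\ge0$ on $\mathbb R^n_{\ge0}$.

**Definition 1.** A *certificate* for $\mathcal A$ is a family of numbers $u^\alpha_j\ge0$, indexed by $\alpha\in\mathscr D$ and $j\in\operatorname{supp}\alpha$, such that
$$\sum_{\alpha}\alpha_ju^\alpha_j\le a_j\quad(j\in[n]),\qquad \prod_j(u_j^\alpha)^{\alpha_j}\ge|w_\alpha|^m\quad(\alpha\in\mathscr D).\tag{1}$$

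This is the system of Shi and Zuluaga, whose variables are the products $\alpha_ju_j^\alpha$.

**Theorem 1** (Shi and Zuluaga, 2020). *A symmetric tensor is an $H^+$-tensor if and only if it has a certificate. A symmetric $Z$-tensor is an $M$-tensor if and only if it has a certificate.*

A certificate gives a decomposition
$$f_{\mathcal A}=\sum_\alpha f_\alpha+\sum_jr_jx_j^m,\qquad f_\alpha=\sum_j\alpha_ju_j^\alpha x_j^m-mw_\alpha x^\alpha,\qquad r_j\ge0.\tag{2}$$
By the AM-GM inequality, each $f_\alpha$ is nonnegative on $\mathbb R^n_{\ge0}$, and on $\mathbb R^n$ if $m$ is even.

Join two indices if both lie in the support of some $\alpha$ with $w_\alpha\ne0$. We call $\mathcal A$ *connected* if the resulting graph on $[n]$ is connected. The Perron–Frobenius theorem for weakly irreducible tensors gives the following.

**Theorem 2** (Friedland et al., 2013). *A connected symmetric $Z$-tensor has a positive eigenvector.*

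**Theorem 3** (Hilbert's irreducibility theorem; see Lang, 1983, Ch. 9). *Let $t=(t_1,\dots,t_r)$, and take finitely many polynomials in $\mathbb Q[t,X]$ that are irreducible in $\mathbb Q(t)[X]$. The points of $\mathbb Q^r$ at which they all specialize to irreducible polynomials of the same degrees are dense in $\mathbb R^r$.*

A rational number has *length* at most $L$ if its numerator and denominator are less than $2^L$ in absolute value. The length of a vector, tensor, polynomial or certificate is the largest length of its entries or coefficients.

**Theorem 4** (Basu et al., 1996). *Let $V\subseteq\mathbb R^n$ be defined by sign conditions on integer polynomials of degree at most $D$ and length at most $L$, where $D\ge2$.*

*(i) If $V$ is nonempty and is defined by strict inequalities, it contains a rational point of length $LD^{O(n)}$.*

*(ii) The projection of $V$ to a coordinate axis is defined by sign conditions on integer polynomials of length $LD^{O(n)}$.*

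We also use Tarski's transfer principle: a first-order statement with parameters in a real closed field holds there if and only if it holds in any given real closed extension. Over an ordered field, $Y\succeq0$ means that all principal minors of the symmetric matrix $Y$ are nonnegative.

## 3 Rational power cone certificates for symmetric $H^+$-tensors

For a symmetric $Z$-tensor $\mathcal A$ and a vector $p>0$, put
$$u_j^\alpha(p)=w_\alpha\,p^\alpha/p_j^m .\tag{3}$$

**Lemma 1.** *If $\mathcal Ap^{m-1}\ge0$, then $u(p)$ is a certificate. If $\mathcal Ap^{m-1}=0$, it is the only certificate.*

*Proof.* The product constraints in (1) hold with equality, and
$$a_j-\sum_\alpha\alpha_ju_j^\alpha(p)=(\mathcal Ap^{m-1})_j/p_j^{m-1}.$$
This proves the first claim.

If $\mathcal Ap^{m-1}=0$, then $f_{\mathcal A}(p)=0$. For any certificate $u$, all terms of (2) therefore vanish at $p$. Equality thus holds throughout
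$$\sum_j\alpha_ju_j^\alpha p_j^m\ \ge\ m\prod_j(u_j^\alpha p_j^m)^{\alpha_j/m}\ \ge\ mw_\alpha p^\alpha .$$
By the equality case of the AM-GM inequality, each $u_j^\alpha p_j^m$ equals $w_\alpha p^\alpha$. ∎

The next proof uses the triangle inequality argument that describes the peripheral eigenvectors of nonnegative matrices and tensors (see Fan et al., 2019, Sec. 3). We apply it to Galois conjugates.

**Theorem 5.** *Every rational symmetric $H^+$-tensor has a rational certificate.*

*Proof.* System (1) depends on $w_\alpha$ only through $|w_\alpha|$, and it splits over connected components. We may therefore assume that $\mathcal A$ is a connected $M$-tensor. Let $p>0$ be an eigenvector, with eigenvalue $\lambda$. Since $\lambda\sum_jp_j^m=f_{\mathcal A}(p)$, we have $\lambda\ge0$.

If $\lambda>0$, every rational $\tilde p$ close to $p$ satisfies $\mathcal A\tilde p^{m-1}>0$. Then $u(\tilde p)$ is a rational certificate.

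Suppose $\lambda=0$. Let $\sigma$ be a field automorphism of $\mathbb C$, and put $z=\sigma(p)$. The coordinates of $z$ are nonzero. As $\mathcal A$ is rational,
$$a_j=\sum_\alpha\alpha_jw_\alpha\frac{z^\alpha}{z_j^m}\ \le\ \sum_\alpha\alpha_jw_\alpha\frac{|z|^\alpha}{|z_j|^m}\qquad(j\in[n]),\tag{4}$$
where $|z|$ is the vector of moduli. Multiplying by $|z_j|^m$ and summing gives $f_{\mathcal A}(|z|)\le0$. Since $\mathcal A$ is copositive, every inequality in (4) is an equality.

It follows that $\mathcal A|z|^{m-1}=0$, and that each term of the first sum in (4) equals its modulus. Hence
$$\sigma(u_j^\alpha(p))=u_j^\alpha(|z|)=u_j^\alpha(p),$$
where the last step is the uniqueness in Lemma 1. A complex number fixed by all automorphisms of $\mathbb C$ is rational. ∎

**Example 1.** The vector $p$ itself cannot always be chosen rational. The form $x_1^3+2x_2^3+4x_3^3-6x_1x_2x_3$ has the certificate $u^{(1,1,1)}=(1,2,4)$. The condition $\mathcal Ap^2\ge0$ says that each of $p_1^3$, $2p_2^3$, $4p_3^3$ is at least $2p_1p_2p_3$. Multiplying these inequalities shows that all three are equalities, so $p_1/p_2=2^{1/3}$. Thus no rational scaling makes this tensor diagonally dominant.

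## 4 Rational semidefinite certificates for symmetric $H^+$-tensors

**Definition 2.** A *semidefinite representation over $\mathbb Q$* of a set $C$ is a symmetric matrix $P(u,y)$, whose entries are affine functions with rational coefficients, such that
$$C=\{u:\ P(u,y)\succeq0\text{ for some real vector }y\}.$$
A rational point $u\in C$ has a *rational lift* if $y$ can be chosen rational. The representation is a *second-order cone representation* if $P$ is block diagonal with blocks of size at most two.

### 4.1 An obstruction for power cones

Let $\beta_0=1$, let $\beta_1,\dots,\beta_r$ be positive integers, and put $q=\sum_{j=0}^r\beta_j$. Consider the following slice of a power cone:
$$C_\beta=\{u\in\mathbb R_{\ge0}^{r+1}:\ u_0u_1^{\beta_1}\cdots u_r^{\beta_r}\ge1\}.$$
Put $v_0=-(\beta_1,\dots,\beta_r)$ and $v_j=e_j$ for $j\in[r]$. Let $\Delta\subset\mathbb R^r$ be the simplex with these vertices; it contains the origin. The boundary of $C_\beta$ consists of the points $u(t)=(t^{v_0},\dots,t^{v_r})$ with $t\in\mathbb R^r_{>0}$.

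We work in the real closed field $\mathbb H$ of Hahn series $\sum_\gamma c_\gamma t^\gamma$. The coefficients are real, and the support is a well-ordered subset of the lexicographically ordered group $\mathbb Q^r$. The sign of a series is that of its lowest coefficient. The field $\mathbb H$ contains $\mathbb K=\mathbb Q(t_1,\dots,t_r)$, and each $t_j$ is positive.

The first step turns rational lifts of individual points into a statement over $\mathbb K$. The way we use Hilbert's theorem goes back to Gilmore and Robinson (1955).

**Lemma 2.** *Let $P$ represent $C_\beta$ over $\mathbb Q$, and suppose that all rational boundary points have rational lifts. Then there is a vector $y$ over $\mathbb H$ such that $Y=P(u(t),y)\succeq0$ and the column space of $Y$ has a basis over $\mathbb K$.*

*Proof.* List the polynomials in $\mathbb Q[t]$ that are positive in $\mathbb H$. By transfer, any finitely many of them are simultaneously positive on a nonempty open subset of $\mathbb R^r_{>0}$. List also the polynomials in $\mathbb Q[t,X]$ that are irreducible in $\mathbb K[X]$. By Theorem 3, for each $\nu$ there is $\tau_\nu\in\mathbb Q^r_{>0}$ at which the first $\nu$ members of the first list are positive, and the first $\nu$ members of the second stay irreducible of the same degree.

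Let $\mathbb E$ be a nonprincipal ultrapower of the ordered field $\mathbb Q$. Sending $t$ to the class of $(\tau_\nu)$ embeds $\mathbb K$ in $\mathbb E$ as an ordered field. Moreover, $\mathbb K$ is algebraically closed in $\mathbb E$. Indeed, if an irreducible polynomial of degree at least two had a root in $\mathbb E$, it would have a rational root at infinitely many $\tau_\nu$. Rational lifts of the points $u(\tau_\nu)$ define a vector $y^*$ over $\mathbb E$ with $P(u(t),y^*)\succeq0$.

Let $V$ be the smallest affine subspace defined over $\mathbb K$ that contains $y^*$. Let $\mathbb K'$ be the real closure of $\mathbb K$. It embeds both in $\mathbb H$ and in the real closure of $\mathbb E$. We claim that the convex set
$$\{y\in V(\mathbb K'):\ P(u(t),y)\succeq0\}$$
has nonempty interior in $V(\mathbb K')$.

Otherwise some affine function $\varphi$ over $\mathbb K'$ vanishes on this set but not on all of $V$. By transfer, $\varphi(y^*)=0$. Write $\varphi=\sum_l\omega_l\varphi_l$, with each $\varphi_l$ defined over $\mathbb K$ and the $\omega_l\in\mathbb K'$ linearly independent over $\mathbb K$. Since $\mathbb K$ has characteristic zero and is algebraically closed in $\mathbb E$, the fields $\mathbb E$ and $\mathbb K'$ are linearly disjoint over $\mathbb K$. Thus $\varphi_l(y^*)=0$ for all $l$. By minimality of $V$, every $\varphi_l$ vanishes on $V$, a contradiction.

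By transfer, the claim also holds over $\mathbb H$. Let $y$ be an interior point, put $Y=P(u(t),y)$, and suppose $Yb=0$. The affine function $y'\mapsto b^\top P(u(t),y')b$ on $V(\mathbb H)$ is nonnegative near $y$ and zero at $y$, so it is identically zero. Positive semidefiniteness gives $P(u(t),y')b=0$ for $y'$ near $y$, and hence for all $y'\in V(\mathbb H)$.

So $\ker Y$ is the common kernel of the matrices $P(u(t),y')$, where $y'$ runs over an affine basis of $V$ defined over $\mathbb K$. This kernel is defined over $\mathbb K$, and so is its orthogonal complement. ∎

The second step extracts a sum of squares from a semidefinite representation by duality, as in Gouveia et al. (2013) and Scheiderer (2018). Coefficientwise maps on Hahn series were used to study such representations by Bodirsky et al. (2022). Here the rationality in Lemma 2 forces each square to vanish on an entire lattice of complex points.

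**Proposition 1.** *Suppose that $e_1$ is the only integer point of $\Delta$ congruent to $e_1$ modulo $2$. Then, in every semidefinite representation of $C_\beta$ over $\mathbb Q$, some rational boundary point has no rational lift.*

*Proof.* Suppose that $P$ is a counterexample, and take $Y$ from Lemma 2.

For real $t>0$, the affine function $\sum_j\beta_ju_j/t^{v_j}-q$ is nonnegative on $C_\beta$ and vanishes at $u(t)$. Restrict $P$ to the affine hull of its feasible set and to the orthogonal complement of its common kernel there. The resulting constraint is strictly feasible. Semidefinite duality therefore gives $B\succeq0$ such that
$$\sum_{j=0}^r\beta_j\frac{u_j}{t^{v_j}}-q=\langle B,P(u,y)\rangle\qquad\text{whenever }P(u,y)\succeq0.\tag{5}$$
By transfer, such a matrix $B$ also exists over $\mathbb H$ when $t$ is the vector of indeterminates.

For $\theta\in\mathbb C^r$, define an automorphism of the field $\mathbb H[\mathrm i]$ of complex Hahn series by
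$$\sigma_\theta\Big(\sum c_\gamma t^\gamma\Big)=\sum c_\gamma e^{\langle\theta,\gamma\rangle}t^\gamma .$$
For real $\theta$, it preserves $\mathbb H$ and its order. For $\theta\in2\pi\mathrm i\,\mathbb Z^r$, it fixes $\mathbb K$ pointwise.

Let $\theta$ be real. Then $\sigma_\theta Y=P(\sigma_\theta u(t),\sigma_\theta y)\succeq0$, and (5) gives
$$\langle B,\sigma_\theta Y\rangle=\psi(\theta):=\sum_{j=0}^r\beta_je^{\langle\theta,v_j\rangle}-q .$$
Write $B=\sum_bbb^\top$ and $Y=\sum_ccc^\top$ as finite sums over $\mathbb H$. Then
$$\psi(\theta)=\sum_{b,c}(b^\top\sigma_\theta c)^2 .\tag{6}$$
At $\theta=0$, this shows that every $b$ is orthogonal to the column space of $Y$.

The left side of (6) is a real number, and the lowest terms of squares cannot cancel. Hence no series $b^\top\sigma_\theta c$ has a term with negative exponent. Taking constant terms gives
$$\psi(\theta)=\sum_{b,c}g_{bc}(\theta)^2,\qquad g_{bc}(\theta)=\sum_\gamma(b_{-\gamma}^\top c_\gamma)\,e^{\langle\theta,\gamma\rangle}.\tag{7}$$
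Each $g_{bc}$ is a finite sum, because the supports of $b$ and $c$ are well ordered. It is the constant term of $b^\top\sigma_\theta c$ for complex $\theta$ as well.

Now let $\theta\in2\pi\mathrm i\,\mathbb Z^r$. The column space of $Y$ contains $c$ and has a basis fixed by $\sigma_\theta$. So $\sigma_\theta c$ lies in its span over $\mathbb H[\mathrm i]$, and $b^\top\sigma_\theta c=0$. Thus every $g_{bc}$ vanishes on $2\pi\mathrm i\,\mathbb Z^r$. By linear independence of the characters of $\mathbb Z^r$, the coefficients of $g_{bc}$ sum to zero on each class of exponents modulo $\mathbb Z^r$.

Let $\gamma$ be a vertex of the convex hull of all exponents occurring in the $g_{bc}$. Then $2\gamma$ has a positive coefficient in (7), so $2\gamma\in\Delta$. Hence all the exponents lie in $\frac12\Delta$. By hypothesis, no other point of $\frac12\Delta$ is congruent to $\frac12e_1$ modulo $\mathbb Z^r$. Therefore $\frac12e_1$ occurs in no $g_{bc}$. As $e_1$ is a vertex of $\Delta$, the coefficient of $e^{\theta_1}$ in $\sum g_{bc}^2$ is zero. In $\psi$ it is $\beta_1>0$, a contradiction. ∎

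### 4.2 Classification of the orders and dimensions

For the positive cases we use the mediated sets of Reznick (1989), which also underlie the second-order cone representations of Magron and Wang (2023). Rationality requires that they be found inside a prescribed lattice. For $\alpha\in\mathscr D$ with support $J$, put
$$\Lambda_\alpha=\mathbb Z\alpha+\sum_{j\in J}\mathbb Z\,me_j,\qquad \mathscr X_\alpha=\{\gamma\in\Lambda_\alpha:\ \gamma\ge0,\ |\gamma|=m\}.$$
We call the points $me_j$, $j\in J$, the *vertices* of $\mathscr X_\alpha$.

**Lemma 3.** *Suppose that $|J|=2$, or that $|J|=3$ and $m$ is a power of two. Then every nonvertex $\gamma\in\mathscr X_\alpha$ is the midpoint of distinct points $\gamma',\gamma''\in\mathscr X_\alpha$. If $m$ is a power of two, these can be chosen with even coordinates and with smaller order than $\gamma$ in $(\mathbb Z/m\mathbb Z)^n$.*

*Proof.* If $|J|=2$, then $\mathscr X_\alpha$ is an arithmetic progression between its two vertices. This gives the first claim in that case.

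Now let $m$ be a power of two and $|J|\le3$. Put $\Lambda'=\mathbb Z\,2\gamma+\sum_{j\in J}\mathbb Z\,me_j$. The convex hull of the vertices is a lattice segment or triangle for the affine lattice $\{\xi\in\Lambda':\sum_j\xi_j=m\}$. Like every lattice segment or polygon, it has a unimodular triangulation.

Take a cell containing $\gamma$. Its vertices form a basis of $\Lambda'$, because all coordinate sums in $\Lambda'$ are multiples of $m$. In this basis, $2\gamma$ has nonnegative integer coordinates with sum two. Thus $2\gamma=\gamma'+\gamma''$ with $\gamma',\gamma''\in\Lambda'\cap\mathscr X_\alpha$.

Both points have even coordinates, and modulo $m$ they are multiples of $2\gamma$. The order of $\gamma$ is a power of two greater than one, so their orders are smaller. In particular they differ from $\gamma$, and hence from each other. ∎

**Theorem 6.** *The following are equivalent.*

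*(i) $n\le2$, or $m=2$, or $n=3$ and $m$ is a power of two.*

*(ii) $GDD^+_{m,n}$ has a second-order cone representation over $\mathbb Q$ in which every rational point has a rational lift.*

*(iii) Some set of copositive tensors in $\mathbb S_{m,n}$, containing all symmetric $M$-tensors, has a semidefinite representation over $\mathbb Q$ in which every rational symmetric $M$-tensor has a rational lift.*

*For even $m$, they are also equivalent to:*

*(iv) For every rational $\mathcal A\in GDD^+_{m,n}$, the form $f_{\mathcal A}$ is a sum of squares in $\mathbb Q[x]$.*

*Proof.* Clearly (ii) implies (iii). Also (iv) implies (iii): take the cone of sums of squares with its Gram matrix representation. This cone contains $GDD^+_{m,n}$ (Chen et al., 2016).

*(iii) implies (i).* Suppose that (i) fails. There are two cases.

First, let $n\ge3$ and let $m$ have an odd divisor $q=2k+1\ge3$. Take $\beta=(1,k,k)$. On $\Delta$, the difference of the two coordinates lies in $[-1,1]$, and it equals $\pm1$ only at $e_1$ and $e_2$. So the hypothesis of Proposition 1 holds.

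Otherwise $n\ge4$ and $q=4$ divides $m$. Take $\beta=(1,1,1,1)$. The only integer points of $\Delta$ are its vertices and the origin, so the hypothesis holds again.

In both cases, name $r+1$ of the variables $x_0,\dots,x_r$, and let $\mathcal A(u)$ be the tensor of the form
$$\sum_{j=0}^r\beta_ju_jx_j^m-q\prod_{j=0}^rx_j^{m\beta_j/q}.$$
If $u\in C_\beta$, the numbers $qu_j/m$ form a certificate, so $\mathcal A(u)$ is an $M$-tensor. Conversely, if $\mathcal A(u)$ is copositive, then $u\ge0$. Evaluating at $x_j=(u_j+\epsilon)^{-1/m}$ and letting $\epsilon\downarrow0$ gives $u\in C_\beta$.

Substituting $\mathcal A(u)$ into the representation in (iii) therefore gives a representation of $C_\beta$ in which all rational points have rational lifts. This contradicts Proposition 1.

*(i) implies (ii).* Under (i), Lemma 3 applies to every $\alpha\in\mathscr D$. Replace the product constraint for $\alpha$ in (1) by the following constraints on new variables $y_\gamma\ge0$, $\gamma\in\mathscr X_\alpha$:
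$$y_{me_j}\le u_j^\alpha,\qquad y_\gamma^2\le y_{\gamma'}y_{\gamma''}\quad(\gamma\text{ not a vertex}),\qquad |w_\alpha|\le y_\alpha .\tag{8}$$
If the product constraint holds, then $y_\gamma=\prod_j(u_j^\alpha)^{\gamma_j/m}$ satisfies (8).

Conversely, assume (8), and consider the ratios $y_\gamma/\prod_j(u_j^\alpha+\epsilon)^{\gamma_j/m}$. If their maximum is attained at a nonvertex $\gamma$, it is also attained at $\gamma'$ and $\gamma''$. An extreme point of the set of maximizers is therefore a vertex, where the ratio is at most one. Letting $\epsilon\downarrow0$ gives the product constraint. We have thus obtained a second-order cone representation of $GDD^+_{m,n}$.

Let $\mathcal A\in GDD^+_{m,n}$ be rational, and take a rational certificate from Theorem 5. If $w_\alpha=0$, set all $y_\gamma=0$. Otherwise there are rational numbers $\mu_j$, $j\in\operatorname{supp}\alpha$, with
$$0<\mu_j\le u_j^\alpha,\qquad \mu^{\alpha/m}\in\mathbb Q,\qquad \mu^{\alpha/m}\ge|w_\alpha|.\tag{9}$$
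Indeed, if the product constraint is tight, take $\mu=u^\alpha$. If it is strict, take $m$th powers of rationals slightly below the $u_j^\alpha$. By (9), $\mu^{\gamma/m}$ is rational for all $\gamma\in\Lambda_\alpha$. So $y_\gamma=\mu^{\gamma/m}$ is a rational solution of (8).

*(i) implies (iv).* For $n\le2$, use Landau's theorem (1906) that a nonnegative rational polynomial in one variable is a sum of squares over $\mathbb Q$. In the other cases $m$ is a power of two. Positive rationals are sums of rational squares. By Theorem 5 and (2), it therefore suffices to treat a rational $f_\alpha$ with $w_\alpha\ne0$.

Take $\mu$ as in (9). For $\gamma\in\mathscr X_\alpha$, define the rational forms
$$X_\gamma=\mu^{\gamma/m}x^\gamma,\qquad h_\gamma=\sum_j\frac{\gamma_j}mX_{me_j}-X_\gamma .$$
At a vertex, $h_\gamma=0$. At a nonvertex,
$$2h_\gamma=h_{\gamma'}+h_{\gamma''}+\mu^{\gamma'/m}\big(x^{\gamma'/2}-\mu^{(\gamma-\gamma')/m}x^{\gamma''/2}\big)^2 .$$
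By induction on the order of $\gamma$, each $h_\gamma$ is a sum of squares over $\mathbb Q$.

The same is true of $h_\alpha+2X_\alpha$. If all $\alpha_j$ are even, this is immediate. If some $\alpha_j$ is odd, substitute $-x_j$ for $x_j$ in $h_\alpha$. Finally, by (9), the form
$$f_\alpha-\sum_j\alpha_j(u_j^\alpha-\mu_j)x_j^m$$
is a rational convex combination of $mh_\alpha$ and $m(h_\alpha+2X_\alpha)$. ∎

Applying the theorem to the cone of sums of squares gives the following.

**Corollary 1.** *Let $m$ be even, and suppose that (i) fails. In every semidefinite representation over $\mathbb Q$ of the cone of sums of squares of degree $m$ in $n$ variables, the form of some rational $M$-tensor has no rational lift.*

**Example 2.** For Gram matrices, the failure can be checked by hand. The form
$$f=x_1^4+2x_2^4+3x_3^4+216x_4^4-24x_1x_2x_3x_4$$
has the rational certificate $(1,2,3,216)$, since $1\cdot2\cdot3\cdot216=6^4$. It vanishes at $p=(1,2^{-1/4},3^{-1/4},216^{-1/4})$.

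At $p$, every quadratic monomial other than $x_1^2$ is an irrational real radical of a rational number, and so has trace zero over $\mathbb Q$. A rational quadratic form vanishing at $p$ therefore has no $x_1^2$ term. Since $f$ contains $x_1^4$, it is not a sum of squares over $\mathbb Q$.

## 5 Length of the certificates of symmetric $M$-tensors

For $m=2$, the conditions on $p$ in Lemma 1 are linear, so certificates of polynomial length exist. For $m\ge3$, we construct an $M$-tensor with short entries and a null vector that contains exponentially high powers of a rational number $\varepsilon$. The exponents come from the next lemma.

Let $F_j$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$, and let $G_j=F_{j-1}+F_{j+1}$. For $N\ge8$, put
$$d=F_N,\qquad \mathscr T=\{F_j,\,2F_j,\,G_j:\ j\ge1\}\cap[1,d-1],\qquad \mathscr S=\mathscr T\cup(d-\mathscr T).$$

**Lemma 4.** *We have $|\mathscr S|\le6N$. For each $s\in\mathscr S$ with $5\le s\le d-5$, there are positive integers $a,b,\delta$ such that*
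$$a+b+\delta=s,\qquad \delta\ge\tfrac15\min(s,d-s),\qquad a,\ a+\delta,\ b,\ b+\delta,\ s-\delta,\ s+\delta\in\mathscr S .$$

*Proof.* The members of $\mathscr T$ with $j\ge N-2$ are $F_{N-1}$, $F_{N-2}$, $2F_{N-2}=d-F_{N-3}$ and $G_{N-2}=d-F_{N-4}$. So $\mathscr S$ consists of $F_{N-2}$, $F_{N-1}$, and the numbers $k$ and $d-k$ with $k\in\{F_j,2F_j,G_j\}$ and $j\le N-3$. This gives the bound on $|\mathscr S|$. If $j\le3$ then $k\le4$, so we may assume $j\ge4$.

If $s$ is $k$, $F_{N-2}$ or $F_{N-1}$, use one of the identities
$$F_j=F_{j-2}+F_{j-1},\qquad 2F_j=F_{j-2}+F_{j+1},\qquad G_j=F_{j-1}+F_{j+1}.$$
It expresses $s$ as $F+F'$, with Fibonacci numbers satisfying $\frac32F\le F'\le F_{N-2}$. Take $a=b=F$ and $\delta=F'-F$. Then $\delta\ge s/5$, and $s-\delta=2F$ and $s+\delta=2F'$ lie in $\mathscr T$.

If $s=d-k$, take $\delta$ and $b$ from the table, and put $a=d-(k+b+\delta)$.

| $k$ | $\delta$ | $b$ | $b+\delta$ | $k-\delta$ | $k+\delta$ | $k+b$ | $k+b+\delta$ |
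|---|---|---|---|---|---|---|---|
| $F_j$ | $F_{j-1}$ | $F_j$ | $F_{j+1}$ | $F_{j-2}$ | $F_{j+1}$ | $2F_j$ | $F_{j+2}$ |
| $2F_j$ | $F_{j-1}$ | $F_{j-1}$ | $2F_{j-1}$ | $G_{j-1}$ | $F_{j+2}$ | $F_{j+2}$ | $2F_{j+1}$ |
| $G_j$ | $F_j$ | $F_{j-2}$ | $G_{j-1}$ | $2F_{j-1}$ | $2F_{j+1}$ | $F_{j+2}$ | $G_{j+1}$ |

All entries lie in $\mathscr T$, and $\delta\ge k/5$ in each row. ∎

**Theorem 7.** *For each $m\ge3$, there are constants $c,C>0$ with the following properties.*

*(i) Every rational tensor in $GDD^+_{m,n}$ of length at most $L$ has a rational certificate of length at most $L\,2^{Cn}$.*

*(ii) For all sufficiently large $n$ and all $L\ge n^3$, some rational $M$-tensor in $\mathbb S_{m,n}$ of length at most $L$ has exactly one certificate, and that certificate has length at least $L\,2^{cn}$.*

*Proof.* (i) We follow the two cases in the proof of Theorem 5. Clearing denominators multiplies $L$ by a polynomial in $n$. If $\lambda>0$, apply Theorem 4(i) to the inequalities $p>0$ and $\mathcal Ap^{m-1}>0$, and use (3).

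If $\lambda=0$, Lemma 1 shows that the set
$$\{(p,u):\ p>0,\ \mathcal Ap^{m-1}=0,\ up_j^m=w_\alpha p^\alpha\}$$
projects to the single point $u_j^\alpha$. By Theorem 4(ii), this number is a root of a nonzero integer polynomial of length $L\,2^{O(n)}$. It is rational by Theorem 5, so the rational root theorem gives the bound.

(ii) *The null vector.* Take $N=\lfloor n/12\rfloor$ and $\eta=n^{-m-1}$. Choose an integer $h=O(\log n)$ with $(24/25)^h\le\eta$. For $s\in\mathscr S$, put
$$\kappa=\eta\,d^{-6h},\qquad \kappa_s=\kappa\,\big(s(d-s)\big)^h,\qquad \xi_s=\varepsilon^s/\kappa_s .$$
Here $\varepsilon=2^{-\ell}\le\eta\kappa$, and the integer $\ell$ is fixed below. Then $\kappa\le\kappa_s\le\kappa d^{2h}$ and $0<\xi_s\le\eta\varepsilon^{s-1}$.

We use $n_0=2|\mathscr S|\le n$ variables $x_s^\pm$, and write $x_s^\pm=y_s\pm z_s$. Let $p$ be the point where $y_s=1$ and $z_s=\xi_s$ for all $s$. Its coordinates $1\pm\xi_s$ are positive.

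*Auxiliary forms.* Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a form in $y,z$. For each $s$, we construct a quadratic form $Q_s$ and a cubic form $R_s$ such that
$$Q_s(p)=R_s(p)=0,\quad \nabla R_s(p)=0,\quad \|Q_s-z_s^2\|\le3\eta,\quad \|R_s-y_sz_s^2\|\le5\eta.\tag{10}$$

For $s\le4$, let $\phi_s=z_s-\xi_sy_s$. For $s\ge d-4$, let $\phi_s=z_s-(\xi_s/\xi_{d-5})z_{d-5}$, and note that $\xi_s/\xi_{d-5}\le\varepsilon d^{2h}\le\eta$. In both cases $\phi_s(p)=0$, and $Q_s=\phi_s^2$ and $R_s=y_s\phi_s^2$ satisfy (10).

For the other $s$, take $a,b,\delta$ from Lemma 4. With $Z_e=\kappa_ez_e$, put
$$Q_s=\frac{Z_s^2-Z_{s-\delta}Z_{s+\delta}}{\kappa_s^2},\qquad
R_s=\frac1{\kappa_s^2}\det\begin{pmatrix}y_s&Z_{b+\delta}&Z_b\\ Z_a&Z_s&Z_{s-\delta}\\ Z_{a+\delta}&Z_{s+\delta}&Z_s\end{pmatrix}.$$
At $p$, this matrix equals $(1,\varepsilon^a,\varepsilon^{a+\delta})^\top(1,\varepsilon^{b+\delta},\varepsilon^b)$. All its $2\times2$ minors vanish there, which gives the equalities in (10). Next,
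$$\frac{\kappa_{s-\delta}\kappa_{s+\delta}}{\kappa_s^2}=\Big(1-\frac{\delta^2}{s^2}\Big)^h\Big(1-\frac{\delta^2}{(d-s)^2}\Big)^h\le\Big(\frac{24}{25}\Big)^h\le\eta .$$
Also, $R_s-y_sQ_s$ is a sum of four monomials whose coefficients have modulus at most $(\kappa d^{2h})^3/\kappa^2=\eta$. This proves (10).

*The tensor.* Let $\bar y$ be the mean of the $y_s$, which is also the mean of the $n_0$ variables $x_s^\pm$. Define
$$g_s=y_s^m+\binom m2y_s^{m-3}R_s+\sum_{2\le i\le m/2}\binom m{2i}y_s^{m-2i}z_s^{2i-4}Q_s^2,\qquad f=\sum_{s\in\mathscr S}g_s-|\mathscr S|\,\bar y^{\,m}.$$
By (10), each $g_s-y_s^m$ has zero gradient at $p$. So does $\sum_sy_s^m-|\mathscr S|\bar y^m$. Hence $\nabla f(p)=0$.

Replacing $R_s$ by $y_sz_s^2$ and $Q_s$ by $z_s^2$ turns $g_s$ into $\frac12\big((x_s^+)^m+(x_s^-)^m\big)$. By (10), the change has norm at most $15\cdot2^m\eta$. Rewriting a form in the variables $x_s^\pm$ does not increase the sum of the absolute values of its coefficients. So in $f$, every monomial in these variables other than an $m$th power has coefficient at most
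$$-\tfrac12n_0^{1-m}+\tfrac12n_0\cdot15\cdot2^m\eta .$$
This is negative once $n>15\cdot2^m$.

Thus $f=f_{\mathcal A}$ for a $Z$-tensor $\mathcal A$ with $\mathcal Ap^{m-1}=0$. Extend $\mathcal A$ by zeros, and $p$ by ones, to dimension $n$. By Lemma 1 and Theorem 1, $\mathcal A$ is an $M$-tensor whose only certificate is $u(p)$.

*Lengths.* The number $\varepsilon$ enters $f$ only through the forms $\phi_s$, which contain only its first four powers. Each $\kappa_s$ has length $O(n\log n)$. Hence $\mathcal A$ has length $O(\ell+n^2\log n)$. Take $\ell=\lfloor c'L\rfloor$, with $c'>0$ small in terms of $m$. For large $n$ and $L\ge n^3$, the length of $\mathcal A$ is at most $L$, and $\varepsilon\le\eta\kappa$ as required.

Let $s=d-1$, and let $\alpha$ be the exponent of $(x_s^+)^{m-1}x_s^-$. Then $w_\alpha>0$. By (3), the two certificate entries belonging to $\alpha$ have ratio
$$\varrho=\Big(\frac{1+\xi_s}{1-\xi_s}\Big)^m,\qquad 0<\varrho-1\le3m\xi_s\le\varepsilon^{d-2}.$$
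If both entries have length at most $L'$, then $\varrho-1\ge2^{-2L'}$. Therefore $L'\ge\ell(d-2)/2$. Since $d=F_{\lfloor n/12\rfloor}$, this is at least $L\,2^{cn}$ for a suitable $c>0$ and all large $n$. ∎

## 6 Conclusions

The power cone characterization of symmetric $H^+$-tensors remains exact over $\mathbb Q$ (Theorem 5). Outside the cases listed in Theorem 6, no semidefinite characterization does. Rewriting the power cone constraints as second-order cone constraints, or passing to sums of squares, therefore leaves some rational tensors without a rational certificate.

Exact certificates can nevertheless be exponentially long. By Theorem 7, for $m\ge3$ no algorithm can always write a solution of (1) as binary fractions in polynomial time. This is consistent with polynomial bounds for solving (1) approximately, and it does not by itself show that deciding membership is hard.
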